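# A MAXIMUM PRINCIPLE WITH CLOSED LOOPS UNDER STATE CONSTRAINTS AND ITS CONVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mayer problem with $C^1$ state and endpoint constraints is considered for control systems with compact control sets that are measurable in time and $C^1$ in the state. Every strong local minimizer is shown to have a multiplier satisfying, at almost every time, an inequality on closed loops of the frozen system. The loops concerned are those lying in the linearized state constraint and orthogonal to all adjoint states. On boundary arcs the Goh condition may fail, and the new inequality replaces it by a sharp bound of Lie brackets by the density of the state constraint multiplier. Where at most one constraint is active, the inequality is equivalent to a pointwise inclusion involving a symmetric matrix. Finally, if all multipliers are normal, loop inequalities characterize the trajectories that are stationary for the uniform norm. One multiplier for each linearization suffices under a rank condition, which always holds for a single state constraint.

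*2020 Mathematics Subject Classification:* 49K15, 49K21, 49J52.

*Key words:* optimal control, state constraints, pointwise necessary conditions, Goh condition, strong local minimizers.

**1. Introduction.** This paper concerns pointwise optimality conditions for control problems with pure state constraints and endpoint constraints, and the question of when a list of such conditions is complete. The difficulty is already visible in the abstract problem

$$\min_{c\in C}\phi(c), \tag{1}$$

with $C$ a subset of a Banach space $X$ and $\phi$ continuously differentiable. Call $\bar c\in C$ *stationary* if

$$\liminf_{c\to\bar c,\ c\in C\setminus\{\bar c\}}\frac{\phi(c)-\phi(\bar c)}{\|c-\bar c\|}\ge 0. \tag{2}$$

Local minimizers are stationary, and stationary points satisfy the Fermat rule: $\phi'(\bar c)$ is nonnegative on the contingent cone to $C$. In finite dimension this rule is equivalent to (2). In infinite dimension it is weaker, because the quotients $(c-\bar c)/\|c-\bar c\|$ may oscillate and produce no tangent vector.

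For strong local minimizers of a control problem, $X$ is the space of continuous arcs and $C$ is the set of feasible trajectories of a system $\dot x=f(t,x,u)$. Frankowska, Hoehener and Tonon [9] constructed second-order tangents to this set and deduced a pointwise second-order maximum principle. It holds along a given critical direction, under an inward pointing condition, when an admissible second-order variation exists. Their Corollary 5.11 involves no second derivatives. Its new information comes from the values of $f_x$ at controls other than the optimal one. This leads to the question studied here: what exactly does stationarity under state constraints require of $f$ and $f_x$ at the other controls?

Without state constraints, the best known requirement of this kind is the Goh condition [14, 1]: on a singular arc the adjoint state annihilates the brackets of the controlled vector fields. Pointwise conditions of Goh and Jacobson type for measurable controls under control constraints were obtained in [11, 8]. Under state constraints, integral second-order conditions for strong or Pontryagin minima are available [6, 10, 15]. The Goh transformation is extended in [3] to one control and one state constraint, a case in which there is no bracket of two controlled fields.

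Our aim is to answer the question in the presence of state constraints. Let $\bar x$ be the reference trajectory, $q$ an adjoint state of bounded variation and $\dot q$ its almost everywhere derivative. Freeze the time $t$ and consider a closed trajectory $\xi$ of the system $\xi'(s)=f(t,\bar x(t),u(s))-\dot{\bar x}(t)$ that stays in the linearized state constraint. The condition we study is

$$\int\big\langle \dot q(t)+f_x(t,\bar x(t),u(s))^*q(t),\,\xi(s)\big\rangle\,ds\le 0. \tag{3}$$

Under the standing assumption (H) of Section 2 we prove the following.

- A stationary trajectory has one multiplier that satisfies (3), for almost every $t$, on all such loops orthogonal to the adjoint states (Theorem 4.2). No constraint qualification and no structure of the contact set are assumed.
- For control-affine systems, (3) bounds the bracket of an inward and a tangent controlled field by the density of the state constraint multiplier (Corollary 5.2). The bound is attained, so the Goh condition itself is false on boundary arcs. The bound also rejects trajectories that pass the tests of [9] (Example 5.3).
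- Where at most one constraint is active, (3) is equivalent to a matrix inclusion (Theorem 5.1). At corners this equivalence fails (Example 5.4).
- If all multipliers are normal, the loop inequalities are also sufficient for stationarity (Theorem 6.1). In general the multiplier depends on the chosen field of loops. Under a rank condition, the conclusion of Theorem 4.2 is itself equivalent to stationarity.

To our knowledge, neither the bound by the multiplier density nor this characterization under state constraints has appeared before. The converse concerns property (2), which does not by itself imply local optimality.

Several ingredients come from earlier work. Fast periodic inputs are a classical way of generating brackets [17]. Conditions on cycles of a frozen system were used by Dmitruk [7] for cubic terms at singular extremals without state constraints. Attaching a multiplier to each representation of the optimal velocity is familiar from [18, 16], and the description of fast motions by occupational measures from [12]. The main obstacle here is the measurable dependence on time: a loop closed at one instant need not close at the next, and the errors can exceed the gain. We cancel them by choosing the phases of the loops with a balancing theorem of Bárány and Grinberg [5].

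The paper is organized as follows. Section 2 contains notations and preliminary results. Variations along a field of loops are constructed in Section 3 and applied to necessary conditions in Section 4. Section 5 gives their matrix and bracket forms. The converse is proved in Section 6.

**2. Preliminaries.** We write $M^*$ for the transpose of a matrix, $C^-$ for the negative polar of a cone, $P_V$ for the orthogonal projection onto a subspace $V$, and $\overline B$ for the closed unit ball. The arrow $\rightharpoonup$ denotes weak$^*$ convergence in $L^\infty$. Measurability is understood in the Lebesgue sense, and we use the measurable selection theorems of [4, Chapter 8].

Set $e(x):=(x(0),x(1))$ and consider the problem of minimizing $\varphi_0(e(x))$ over the absolutely continuous arcs satisfying, for some measurable $u$,

$$\begin{cases}\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)&\text{a.e. in }[0,1],\\ g_j(x(t))\le 0&\forall\, t\in[0,1],\ j=1,\dots,j_0,\\ \varphi_i(e(x))\le 0,\quad \eta(e(x))=0,& i=1,\dots,i_0.\end{cases} \tag{4}$$

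Such arcs are called *feasible*. The following is assumed throughout.

(H) (a) $U:[0,1]\rightsquigarrow\mathbb R^m$ is measurable with nonempty compact images.

(b) $f:[0,1]\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is measurable in $t$ and differentiable in $x$, and $f$, $f_x$ are continuous in $(x,u)$. For every $R>0$ they are bounded on $\{(t,x,u)\mid |x|\le R,\ u\in U(t)\}$.

(c) The real functions $\varphi_i$, $g_j$ and the map $\eta:\mathbb R^{2n}\to\mathbb R^l$ are of class $C^1$.

Fix a feasible $\bar x$ with a control $\bar u$. It is called *stationary* if (2) holds for the cost, the set of feasible arcs and the norm $\|\cdot\|_\infty$. Every strong local minimizer is stationary.

Let $I$ consist of $0$ and of the indices $i\ge1$ with $\varphi_i(e(\bar x))=0$. We abbreviate $\varphi_i'(e(\bar x))e(y)$ by $\varphi_i'y$, and likewise for other endpoint maps. Put

$$Z_j:=\{t\mid g_j(\bar x(t))=0\},\qquad \nu_j(t):=\nabla g_j(\bar x(t)),$$

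$$T(t):=\{y\in\mathbb R^n\mid\langle\nu_j(t),y\rangle\le0\text{ whenever }t\in Z_j\}.$$

The dynamics will enter only through the compact convex sets

$$D(t):=\operatorname{co}\big\{\big(f(t,\bar x(t),u)-\dot{\bar x}(t),\ f_x(t,\bar x(t),u)\big)\ \big|\ u\in U(t)\big\}.$$

By the theorems of Carathéodory and Filippov, each measurable selection of $D$ equals $(F(t,\bar x(t))-\dot{\bar x}(t),F_x(t,\bar x(t)))$ for some *relaxed field*. By this we mean a finite convex combination $F(t,x)=\sum_p\omega_p(t)f(t,x,u_p(t))$ with measurable weights and measurable controls $u_p(t)\in U(t)$.

Let $G(t)$ be the smallest face containing $0$ of the set $\{a\mid (a,M)\in D(t)\text{ for some }M\}$. Then $0$ lies in the relative interior of $G(t)$. Every probability measure on that set with barycenter $0$ is carried by $G(t)$.

A *linearization* is a measurable $A$ with $(0,A(t))\in D(t)$ a.e. The set $\mathcal A$ of linearizations is convex and weak$^*$ compact, and contains $f_x(\cdot,\bar x,\bar u)$.

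**Definition.** *A* multiplier *for $A\in\mathcal A$ consists of numbers $\lambda_i\ge0$ for $i\in I$, a vector $\pi\in\mathbb R^l$, nonnegative Borel measures $\mu_j$ supported in $Z_j$, and an* adjoint state *$q$, such that $\sum_i\lambda_i+|\pi|+\sum_j\mu_j([0,1])=1$ and, with $L:=\sum_i\lambda_i\varphi_i+\langle\pi,\eta\rangle$,*

$$q(t)=q^0-\int_0^tA^*q\,ds+\sum_j\int_{[0,t]}\nu_j\,d\mu_j\qquad\forall\,t\in[0,1], \tag{5}$$

$$(q^0,-q(1))=\nabla L(e(\bar x)),\qquad \langle q(t),a\rangle\le0\quad\forall\,(a,M)\in D(t),\ \text{a.e.} \tag{6}$$

*It is* normal *if $\lambda_0>0$. When $A$ is not specified, a multiplier means a multiplier for some $A\in\mathcal A$.*

For $A=f_x(\cdot,\bar x,\bar u)$ this is the usual maximum principle, and $q$ corresponds to $p+\psi$ in [9]. If $\dot\mu_j$ denotes the density of the absolutely continuous part of $\mu_j$, then

$$\dot q=-A^*q+\sum_j\dot\mu_j\nu_j\quad\text{a.e.} \tag{7}$$

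For every solution of (5) and every Lipschitz $y$, integration by parts gives

$$\langle q(1),y(1)\rangle-\langle q^0,y(0)\rangle=\int_0^1\langle q,\dot y-Ay\rangle\,dt+\sum_j\int\langle\nu_j,y\rangle\,d\mu_j. \tag{8}$$

**Lemma 2.1.** *The adjoint states of all multipliers are uniformly bounded. If $A^N\rightharpoonup A$ in $\mathcal A$, then any sequence of multipliers for $A^N$ has a subsequence along which $\lambda^N\to\lambda$ and $q^N\to q$ a.e., where $(\lambda,\pi,\mu,q)$ is a multiplier for $A$.*

P r o o f. By (5), (6) and Gronwall's lemma, the adjoint states and their total variations are uniformly bounded. Extract a subsequence along which $\lambda^N$ and $\pi^N$ converge, $\mu_j^N$ converge weakly$^*$ and, by Helly's theorem, $q^N$ converge pointwise. The normalization is preserved because the measures are nonnegative. Equation (5) passes to the limit at $t=1$ and at every $t$ that is not an atom of a limit measure. We redefine $q$ by (5) at the remaining countably many points. Then (6) also passes to the limit. □

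**Lemma 2.2.** *There are countably many adjoint states $r_1,r_2,\dots$ and a measurable matrix $S(t)$ such that, with $E(t):=\operatorname{span}\{r_1(t),r_2(t),\dots\}$, the adjoint state $q$ of every multiplier satisfies*

$$q(t)\in E(t),\qquad \dot q(t)-S(t)q(t)\in E(t)\qquad\text{a.e.} \tag{9}$$

P r o o f. Choose an at most countable family of adjoint states that maximizes $\int_0^1\dim E(t)\,dt$. The union of a maximizing sequence of families will do. Maximality gives the first inclusion.

Split $[0,1]$ into countably many measurable sets $Q$ on each of which fixed members of the family, say $r_1,\dots,r_d$, form a basis of $E(t)$. On $Q$ define $S(t)r_i(t):=\dot r_i(t)$ and $S(t):=0$ on $E(t)^\perp$.

Let $t$ be a point of $Q':=\{t'\in Q\mid q(t')\in E(t')\}$ that is a density point of $Q'$ and at which $q,r_1,\dots,r_d$ are differentiable. For $t'$ near $t$, write the orthogonal projection of $q(t')$ onto the span of these $r_i(t')$ as $\sum c_i(t')r_i(t')$. By Cramer's rule the $c_i$ are differentiable at $t$. Since $q-\sum c_ir_i$ vanishes on $Q'$, its derivative at $t$ is zero. Thus $\dot q(t)-S(t)q(t)=\sum\dot c_i(t)r_i(t)$. □

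The subspaces $E(t)$ are determined up to a null set of times. We put

$$V(t):=E(t)^\perp .$$

By (6), $G(t)\subset V(t)$ for a.e. $t$.

**Definition.** *A* loop *at time $t$ is a pair $\ell=(\xi,M)$ defined on some interval $[0,\tau]$, $\tau>0$, with $\xi$ Lipschitz, $M$ measurable and*

$$\xi(0)=\xi(\tau),\qquad(\xi'(s),M(s))\in D(t)\quad\text{for a.e. }s.$$

*It lies in a set $P$ if $\xi([0,\tau])\subset P$. It is a* $k$-gon *if $(\xi',M)$ is constant on each of $k$ equal subintervals. A* field of polygons *is a family $(\ell_t)$ of $k$-gons at time $t$, with $k$ fixed, whose period, initial point and $k$ values of $(\xi',M)$ are measurable in $t$.*

We write $\oint_\ell\Lambda(\xi,M)$ for the mean value $\frac1\tau\int_0^\tau\Lambda(\xi(s),M(s))\,ds$. The *loop inequality* for $q$ and a loop $\ell$ at time $t$ is

$$\oint_\ell\langle\dot q(t)+M^*q(t),\xi\rangle\le0. \tag{L}$$

**Remark 2.3.** Replacing $(\xi,M)$ by $(\xi(\tau\,\cdot)/\tau,M(\tau\,\cdot))$ reduces the period to $1$. This preserves the validity of (L), the mean of $M$, and the property of lying in a given cone. Averaging $(\xi',M)$ over $k$ equal subintervals turns a loop in a convex set $P$ into a $k$-gon in $P$. As $k\to\infty$ these polygons converge to the loop, uniformly for $\xi$ and in $L^1$ for $M$.

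**Lemma 2.4.** *Fix $t$ and a compact convex set $P\subset\mathbb R^n$. Let $\sigma$ be a probability measure on the triples $(y,a,M)\in P\times D(t)$ such that*

$$\int\langle\nabla\phi(y),a\rangle\,d\sigma=0\qquad\forall\,\phi\in C^1(\mathbb R^n). \tag{10}$$

*If $\Lambda(y,M)$ is continuous, affine in $M$ and takes values in a Euclidean space, then $\int\Lambda\,d\sigma$ belongs to the closed convex hull of the means $\oint_\ell\Lambda$ over the polygons $\ell$ at time $t$ lying in $P$.*

P r o o f. By separation and Remark 2.3, it suffices to take $\Lambda$ scalar and to show that $\int\Lambda\,d\sigma\le c$, where $c$ is the supremum of $\oint_\ell\Lambda$ over the loops in $P$.

Linear functions $\phi$ show that $a\in G(t)$ $\sigma$-a.e. Let $\varpi$ be the $y$-marginal of $\sigma$. Let $(a(y),M(y))\in D(t)$ be a Borel version of the conditional mean of $(a,M)$ given $y$, with $a(y)\in G(t)$. By (10), $\operatorname{div}(a\varpi)=0$.

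The superposition principle [2, Theorem 8.2.1] states that for a bounded Borel field with this property and any $\tau>0$, there is a probability measure on the solutions of $\xi'=a(\xi)$ on $[0,\tau]$ whose time marginals all equal $\varpi$. Hence some solution $\xi$ stays in $P$ and satisfies

$$\int_0^\tau\Lambda(\xi,M(\xi))\,ds\ge\tau\int\Lambda\,d\sigma.$$

The vector $\xi(0)-\xi(\tau)$ lies in $\operatorname{span}G(t)$ and has norm at most $\operatorname{diam}P$. So $\xi$ can be closed by a segment in $P$, run with a velocity in $G(t)$ during a time $\tau_0$ independent of $\tau$. Consequently

$$\tau\int\Lambda\,d\sigma-\tau_0\max|\Lambda|\le(\tau+\tau_0)c.$$

Let $\tau\to\infty$. □

**3. Variations along a field of loops.** If $b$ is smooth and $\chi$ is periodic with zero mean, then $\int_0^t\chi(s/\varepsilon)b(s)\,ds=O(\varepsilon)$. For measurable $b$ there is no such rate. We restore it by adjusting the phase, using the following theorem of Bárány and Grinberg [5]:

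*If $C_1,\dots,C_N$ are subsets of $r\overline B\subset\mathbb R^d$ and $0\in\operatorname{co}C_i$ for each $i$, then there are $c_i\in C_i$ with $|c_1+\dots+c_k|\le2dr$ for all $k\le N$.*

Divide $[0,1]$ into $N$ equal intervals, called *blocks*. For $b\in L^\infty$, let $[b]_N$ be the function equal on each block to the mean of $b$ over it.

**Lemma 3.1.** *Let $\chi_1,\dots,\chi_d$ be bounded measurable functions with a common period and zero mean, and let $X_p$ be the primitive of $\chi_p$ with zero mean. Let $b_1,\dots,b_d\in L^\infty([0,1];\mathbb R^n)$. Then there exist $\varepsilon_N\to0+$ and measurable $\rho_N:[0,1]\to[0,1]$, $s_N:[0,1]\to\mathbb R$ such that*

(i) *$\rho_N\to1$ in $L^1$ and $\rho_N(0)=\rho_N(1)=0$;*

(ii) *$\Phi(s_N)$ converges weakly$^*$ to the mean of $\Phi$, for every bounded measurable $\Phi$ with the same period;*

(iii) *for every $p$, uniformly in $t\in[0,1]$,*

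$$\frac1{\varepsilon_N}\int_0^t\rho_N\,\chi_p(s_N)\,b_p\,dt'-\rho_N(t)X_p(s_N(t))[b_p]_N(t)\to0.$$

P r o o f. After rescaling we may assume that the period is $1$. The numbers $\delta_N:=1/N+\sum_p\|b_p-[b_p]_N\|_1$ tend to zero. Choose integers $R=R_N\ge2$ with $R\to\infty$ and $R^2\sqrt{\delta_N}\to0$, and set $\varepsilon=\varepsilon_N:=1/(NR^2)$. Each block consists of $R^2$ intervals of length $\varepsilon$.

Call a block $\Delta$ *good* if $\sum_p\int_\Delta|b_p-[b_p]_N|\,dt\le\sqrt{\delta_N}/N$. The other blocks have total length at most $\sqrt{\delta_N}$, and on them we put $\rho_N=0$. On a good block put

$$\rho_N(t):=\min\{1,\operatorname{dist}(t,\partial\Delta)/(R\varepsilon)\}.$$

This gives (i). On each block we take $s_N(t)=t/\varepsilon+\theta_\Delta$. Whatever the phases $\theta_\Delta$, the mean of $\Phi(s_N)$ over every block equals that of $\Phi$, which gives (ii).

For a block $\Delta$ with endpoints $t_-<t_+$, for $t\in[t_-,t_+]$ and $\theta\in[0,1]$, define

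$$\Xi_p(\theta,t):=\frac1\varepsilon\int_{t_-}^t\rho_N\,\chi_p(t'/\varepsilon+\theta)\,b_p\,dt'-\rho_N(t)X_p(t/\varepsilon+\theta)[b_p]_N .$$

Integration by parts yields

$$\Xi_p(\theta,t)=\frac1\varepsilon\int_{t_-}^t\rho_N\,\chi_p(t'/\varepsilon+\theta)(b_p-[b_p]_N)\,dt'-[b_p]_N\int_{t_-}^t\dot\rho_N\,X_p(t'/\varepsilon+\theta)\,dt'.$$

The first term is $O(R^2\sqrt{\delta_N})$. In the second, $\dot\rho_N$ is constant on each of the intervals of length $\varepsilon$, so complete intervals contribute nothing. Since $|\dot\rho_N|\le1/(R\varepsilon)$, this term is $O(1/R)$. Thus $\Xi:=(\Xi_1,\dots,\Xi_d)$ is bounded, on all blocks, by a number $\kappa_N\to0$.

Since $\rho_N(t_+)=0$ and the $\chi_p$ have zero mean, $\int_0^1\Xi(\theta,t_+)\,d\theta=0$. Hence $0$ lies in the convex hull of $C_\Delta:=\{\Xi(\theta,t_+)\mid\theta\in[0,1]\}\subset\mathbb R^{nd}$. Choose the phases $\theta_\Delta$ by the theorem of Bárány and Grinberg. The expression in (iii) is the sum of the vectors $\Xi_p(\theta_\Delta,t_+)$ over the blocks preceding $t$ and of one term $\Xi_p(\theta_\Delta,t)$. Its norm is at most $(2nd+1)\kappa_N$. □

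Fix now a field of $k$-gons $\ell_t=(\xi_t,M_t)$ of period $1$. Denote the successive values of $(\xi_t',M_t)$ by $(a_i(t),M_i(t))$, $i=1,\dots,k$, so that $\sum_ia_i=0$. Let $\tilde\xi_t:=\xi_t-\int_0^1\xi_t\,ds$ be the centered loop, extended periodically, and put

$$A(t):=\frac1k\sum_iM_i(t),\qquad\beta(t):=\int_0^1M_t(s)\tilde\xi_t(s)\,ds,\qquad h_j(t):=\max_s\langle\nu_j(t),\tilde\xi_t(s)\rangle.$$

Then $A\in\mathcal A$, the functions $\beta$, $h_j$ are bounded, and $h_j\ge0$. The vector $\beta$ is the drift produced by running along the loop, and $h_j$ is the distance from the $j$-th constraint needed to do so.

A *variation* is a tuple $w=(y,v,\gamma,\hat h)$ in which

- $v=c\,a$, where $c\ge0$ is a constant and $(a,M)$ is a measurable selection of $D$;
- $\gamma\ge0$ is a measurable function with finitely many values;
- the functions $\hat h_j$ are continuous on $[0,1]$ and $\hat h_j\ge\gamma h_j$ a.e.;
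- $y$ is a solution of

$$\dot y=Ay+v+\gamma\beta. \tag{11}$$

The variations form a convex cone $\mathcal W$.

**Theorem 3.2.** *Assume that $\{\eta'y\mid w\in\mathcal W\}=\mathbb R^l$ and that some $w^0\in\mathcal W$ satisfies*

$$\eta'y^0=0,\qquad\varphi_i'y^0<0\quad\forall\,i\in I,\qquad\langle\nu_j,y^0\rangle+\hat h^0_j<0\ \text{ on }Z_j\quad\forall\,j. \tag{12}$$

*Then $\bar x$ is not stationary.*

P r o o f. *Step 1: a finite-dimensional family.* Choose variations $w^{p,\pm}$ whose images under $\eta'$ are $\pm$ the vectors of the canonical basis of $\mathbb R^l$. For $z\in\mathbb R^l$ put

$$w^z:=w^0+\sum_{p=1}^l(z_p^+w^{p,+}+z_p^-w^{p,-}),$$

where $z_p^\pm$ are the positive and negative parts of $z_p$. Then $\eta'y^z=z$.

Choose $\kappa>0$ and open neighborhoods $O_j$ of $Z_j$ in $[0,1]$ such that $\varphi_i'y^0\le-4\kappa$ and $\langle\nu_j,y^0\rangle+\hat h_j^0\le-4\kappa$ on $O_j$. Choose a measurable $\bar\gamma>\gamma^0$ with finitely many values, all rational, such that $\bar\gamma h_j\le\hat h_j^0+\kappa$ a.e. For some $\varrho>0$ and all $|z|\le\varrho$ we then have

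$$\gamma^z\le\bar\gamma,\qquad\varphi_i'y^z\le-3\kappa,\qquad\langle\nu_j,y^z\rangle+\hat h_j^0\le-3\kappa\ \text{ on }O_j. \tag{13}$$

From now on $|z|\le\varrho$. Put $\vartheta^z:=\sqrt{\gamma^z/\bar\gamma}\in[0,1]$. Split $[0,1]$ into finitely many measurable sets $Q$ on each of which $\bar\gamma$ has a constant value $\bar\gamma_Q$ and every $\gamma^z$ is constant.

*Step 2: relaxed fields.* Let $\chi_i$ be the $1$-periodic extension of $\mathbf 1_{[(i-1)/k,\,i/k[}-1/k$, and $X_i$ its primitive with zero mean. Then

$$\tilde\xi_t(s)=\sum_iX_i(s)a_i(t),\qquad M_t(s)=A(t)+\sum_i\chi_i(s)M_i(t).$$

The functions $\chi_i(\cdot/\bar\gamma_Q)$ have a common period. Apply Lemma 3.1 to the pairs $(\chi_i(\cdot/\bar\gamma_Q),\mathbf 1_Qa_i)$ and write $\varepsilon=\varepsilon_N$. The weights

$$\alpha_i^{N,z}:=\frac1k+\vartheta^z\rho_N\,\chi_i(s_N/\bar\gamma)$$

are nonnegative and add up to $1$.

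Let $F_i$ be relaxed fields representing $(a_i,M_i)$. Write $v^z=\sum_pc_p(z)(\tilde F_p(\cdot,\bar x)-\dot{\bar x})$, with finitely many fixed relaxed fields $\tilde F_p$ and continuous $c_p\ge0$. For large $N$,

$$F^{N,z}:=\Big(1-\varepsilon\sum_pc_p(z)\Big)\sum_i\alpha_i^{N,z}F_i+\varepsilon\sum_pc_p(z)\tilde F_p$$

is a relaxed field. Since $\sum_ia_i=0$, Lemma 3.1 (iii) gives, uniformly in $(t,z)$,

$$\frac1\varepsilon\int_0^t\big(F^{N,z}(t',\bar x)-\dot{\bar x}\big)\,dt'=\zeta^{N,z}(t)+\int_0^tv^z\,dt'+o(1). \tag{14}$$

Here, with $\Delta$ the block containing $t$,

$$\zeta^{N,z}(t):=\rho_N(t)\,N\int_\Delta\vartheta^z(t')\,\bar\gamma(t')\,\tilde\xi_{t'}\big(s_N(t)/\bar\gamma(t')\big)\,dt'.$$

These functions are uniformly bounded and vanish at $t=0$ and $t=1$. By the continuity of $\nu_j$ and $\hat h^0_j$,

$$\langle\nu_j(t),\zeta^{N,z}(t)\rangle\le N\int_\Delta\bar\gamma h_j\,dt'+o(1)\le\hat h_j^0(t)+\kappa+o(1) \tag{15}$$

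uniformly in $(t,z)$.

Put $M^{N,z}:=F_x^{N,z}(\cdot,\bar x)$. Up to bounded terms tending to zero in $L^1$ uniformly in $z$, and with $s=s_N(t)/\bar\gamma(t)$,

$$\zeta^{N,z}(t)=\vartheta^z\bar\gamma\,\tilde\xi_t(s),\qquad M^{N,z}(t)=A+\vartheta^z(M_t(s)-A).$$

Hence Lemma 3.1 (ii) yields

$$M^{N,z}\rightharpoonup A,\qquad M^{N,z}\zeta^{N,z}\rightharpoonup(\vartheta^z)^2\bar\gamma\beta=\gamma^z\beta. \tag{16}$$

These limits are uniform in $z$, which enters only through finitely many bounded scalar coefficients.

*Step 3: relaxed trajectories.* Let $x^{N,z}$ solve $\dot x=F^{N,z}(t,x)$ with $x(0)=\bar x(0)+\varepsilon y^z(0)$. By (14) and Gronwall's lemma, for large $N$ it exists on $[0,1]$ and $\|x^{N,z}-\bar x\|_\infty=O(\varepsilon)$. By (H) and dominated convergence,

$$\int_0^1\sup\big\{|f_x(t,x,u)-f_x(t,\bar x(t),u)|\ \big|\ u\in U(t),\ |x-\bar x(t)|\le\delta\big\}\,dt\to0\quad\text{as }\delta\to0. \tag{17}$$

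Put $Y:=(x^{N,z}-\bar x)/\varepsilon-y^z-\zeta^{N,z}$. From (11), (14) and (17),

$$Y(t)=\int_0^tM^{N,z}Y\,dt'+\int_0^t\big[(M^{N,z}-A)y^z+M^{N,z}\zeta^{N,z}-\gamma^z\beta\big]dt'+o(1).$$

The last integral tends to zero uniformly in $(t,z)$ by (16). Gronwall's lemma gives, uniformly in $(t,z)$,

$$x^{N,z}=\bar x+\varepsilon(y^z+\zeta^{N,z})+o(\varepsilon). \tag{18}$$

*Step 4: ordinary controls.* We use the classical chattering construction [13]. For fixed $N$ we have $F^{N,z}=\sum_p\omega_p(t,z)f(t,x,u_p(t))$, with finitely many fixed controls and with $z\mapsto\omega_p(\cdot,z)$ continuous into $L^\infty$. Divide $[0,1]$ into intervals of length $\delta$. On each of them apply $u_1,u_2,\dots$ successively, during times equal to the integrals of $\omega_1,\omega_2,\dots$ over that interval.

The resulting control is continuous in $z$ for convergence in measure. The difference between $\omega_p$ and the indicator of the set where $u_p$ is applied has a primitive bounded by $\delta$. Moreover, the functions $f(\cdot,x^{N,z},u_p)$, $|z|\le\varrho$, form a compact subset of $L^1$. By Gronwall's lemma, the trajectories starting at $x^{N,z}(0)$ therefore converge to $x^{N,z}$ as $\delta\to0$, uniformly in $(t,z)$. Taking $\delta$ small, we obtain trajectories $\tilde x^{N,z}$ of the original system that satisfy (18) and are continuous in $z$.

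*Step 5: the constraints.* By (18), the continuous map $z\mapsto z-\varepsilon^{-1}\eta(e(\tilde x^{N,z}))$ tends to zero uniformly. For large $N$, Brouwer's theorem provides a fixed point $z_N$ with $|z_N|\le\varrho$. So $x_N:=\tilde x^{N,z_N}$ satisfies the equality constraint.

By (13), (15) and (18), for large $N$,

$$\varphi_i(e(x_N))\le\varphi_i(e(\bar x))-\kappa\varepsilon\quad\forall\,i\in I,\qquad g_j(x_N(t))\le g_j(\bar x(t))-\kappa\varepsilon\quad\forall\,t\in O_j.$$

The other endpoint inequalities hold by continuity. So do the state constraints outside $O_j$, where $g_j(\bar x)$ is bounded away from zero. Thus $x_N$ is feasible, $\|x_N-\bar x\|_\infty=O(\varepsilon)$, and the cost has decreased by at least $\kappa\varepsilon$. □

**4. Optimality conditions: the loop inequality.** We first treat one loop at each time.

**Theorem 4.1.** *Let $\bar x$ be stationary and let $(\ell_t)$ be a field of polygons with $\ell_t$ lying in $T(t)$ a.e. Then there is a multiplier for $A(t)=\oint_{\ell_t}M$ such that* (L) *holds with $\ell=\ell_t$ for a.e. $t$.*

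P r o o f. By Remark 2.3 we may assume that the period is $1$, and we use the notations of Section 3. We claim that there are $\lambda_i\ge0$, $\pi$ and measures $\mu_j\ge0$ on $Z_j$, not all zero, such that

$$L'y+\sum_j\int\big(\langle\nu_j,y\rangle+\hat h_j\big)\,d\mu_j\ge0\qquad\forall\,w\in\mathcal W. \tag{19}$$

If the convex cone $\{\eta'y\mid w\in\mathcal W\}$ differs from $\mathbb R^l$, it lies in a halfspace, and we take $\lambda=0$, $\mu=0$.

Otherwise, let $\Gamma(w)\in\mathbb R^I\times\prod_jC(Z_j)$ have the components $\varphi_i'y$ and $\langle\nu_j,y\rangle+\hat h_j$. Consider the convex set of all pairs $(\Gamma(w)+b,\eta'y)$, where $w\in\mathcal W$ and all components of $b$ are strictly positive. By Theorem 3.2 it does not contain the origin. It has interior points, because every $z$ in the unit ball of $\mathbb R^l$ equals $\eta'y$ for a variation with $\Gamma(w)$ bounded independently of $z$. The separation theorem and the Riesz representation theorem give (19), and the signs follow by varying $b$.

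Normalize $(\lambda,\pi,\mu)$ and write $\nabla L(e(\bar x))=(L_0,L_1)$. Let $q$ solve (5), with $q^0$ chosen so that $q(1)=-L_1$. By (8) and (11), inequality (19) becomes

$$\langle L_0-q^0,y(0)\rangle-\int_0^1\langle q,v+\gamma\beta\rangle\,dt+\sum_j\int\hat h_j\,d\mu_j\ge0.$$

Varying $y(0)$ gives $q^0=L_0$. Varying $v$ and using measurable selection gives the rest of (6). So we have a multiplier for $A$.

Fix rationals $c_j\ge0$ and a compact set $Q$ on which $h_j\le c_j$ for all $j$. Take $v=0$, $\gamma=\mathbf 1_Q$, and continuous $\hat h_j$ decreasing to $c_j\mathbf 1_Q$. We obtain

$$\int_Q\langle q,\beta\rangle\,dt\le\sum_jc_j\,\mu_j(Q).$$

Use only sets $Q$ that avoid a null set carrying the singular parts of the $\mu_j$. By inner regularity, $\langle q,\beta\rangle\le\sum_jc_j\dot\mu_j$ a.e. on $\{t\mid h_j(t)\le c_j\ \forall j\}$. Since the rationals $c_j$ are arbitrary,

$$\langle q,\beta\rangle\le\sum_j\dot\mu_jh_j\quad\text{a.e.} \tag{20}$$

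Let $\bar\xi_t$ be the mean of $\xi_t$. As $\xi_t$ lies in $T(t)$, we have $h_j(t)+\langle\nu_j(t),\bar\xi_t\rangle\le0$ on $Z_j$, while $\dot\mu_j=0$ a.e. outside $Z_j$. By (7) and (20),

$$\oint_{\ell_t}\langle\dot q+M^*q,\xi\rangle=\sum_j\dot\mu_j\langle\nu_j,\bar\xi_t\rangle+\langle q,\beta\rangle\le0\quad\text{a.e.}\qquad\square$$

The densities $\dot\mu_j$ do not behave well under limits of multipliers. Lemma 2.2 removes this difficulty for loops in $V(t)$, and so yields a single multiplier for all of them.

**Theorem 4.2** (Maximum Principle with Loops). *Assume* (H) *and let $\bar x$ be stationary, for instance a strong local minimizer. Then for every $A\in\mathcal A$ there is a multiplier for $A$ such that, for a.e. $t\in[0,1]$, inequality* (L) *holds for every loop at time $t$ lying in $T(t)\cap V(t)$.*

P r o o f. For each $k$, the $k$-gons of period $1$ in $T(t)\cap V(t)$ form a closed nonempty subset of a Euclidean space, depending measurably on $t$. Taking Castaing representations, we find fields of polygons $\ell^1,\ell^2,\dots$ in $T(t)\cap V(t)$ whose values at a.e. $t$ contain a dense subset of each of these sets. Put

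$$\zeta^i(t):=\oint_{\ell^i_t}(S(t)^*+M)\xi.$$

By (9), every adjoint state satisfies

$$\oint_{\ell_t^i}\langle\dot q(t)+M^*q(t),\xi\rangle=\langle q(t),\zeta^i(t)\rangle\quad\text{a.e.} \tag{21}$$

Let $\ell_t^0$ be the loop $\xi\equiv0$, $M\equiv A(t)$. Fix $p\ge2$ and split $[0,1[$ into intervals $J_0,\dots,J_p$, with $|J_i|=p^{-2}$ for $i\ge1$. Let $Q_i^N$ be the set of $t$ such that the fractional part of $Nt$ lies in $J_i$. Then $\mathbf 1_{Q_i^N}\rightharpoonup|J_i|$.

The family equal to $\ell^i_t$ on $Q_i^N$ is a field of polygons, since a $k$-gon is also a $kk'$-gon. Theorem 4.1 gives a multiplier for $A^N:=\sum_i\mathbf 1_{Q_i^N}\oint_{\ell^i}M$ with $\langle q^N,\zeta^i\rangle\le0$ a.e. on $Q_i^N$, for $1\le i\le p$.

As $N\to\infty$, $A^N\rightharpoonup A_p$ with $\|A_p-A\|_\infty=O(1/p)$. By Lemma 2.1, a subsequence of $q^N$ converges a.e. to an adjoint state $q_p$ for $A_p$. Passing to the limit in

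$$\int_0^1\mathbf 1_{Q_i^N}\min\{1,\langle q^N,\zeta^i\rangle^+\}\,dt=0,$$

we get $\langle q_p,\zeta^i\rangle\le0$ a.e. on the whole of $[0,1]$, for $1\le i\le p$.

Let $p\to\infty$ and apply Lemma 2.1 again. We obtain a multiplier for $A$ with $\langle q,\zeta^i\rangle\le0$ a.e. for all $i$. The conclusion follows from (21), density and Remark 2.3. □

**Remark 4.3.** The velocities of a loop lie in $G(t)\subset V(t)$. Hence every loop in $T(t)$ passing through the origin is covered by Theorem 4.2, and $V(t)$ need not be computed to use such loops. Like the maximum principle itself, the theorem may be satisfied by a degenerate multiplier when an endpoint is fixed on the boundary of the state constraint.

**5. Optimality conditions: matrix and bracket forms.** Define

$$U_0(t):=\{u\in U(t)\mid f(t,\bar x(t),u)-\dot{\bar x}(t)\in G(t)\}.$$

**Theorem 5.1.** *Let $q$ be an adjoint state. For a.e. $t$ at which at most one state constraint is active, the following are equivalent:*

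(i) (L) *holds for every loop at time $t$ lying in $T(t)\cap V(t)$;*

(ii) *there is a symmetric matrix $W(t)$ such that for all $u\in U_0(t)$,*

$$\dot q(t)+f_x(t,\bar x(t),u)^*q(t)+W(t)\big(f(t,\bar x(t),u)-\dot{\bar x}(t)\big)\in T(t)^-+E(t). \tag{22}$$

*In particular, the multiplier of Theorem* 4.2 *satisfies* (ii) *at almost all such times.*

P r o o f. We omit $t$. Put $C:=T\cap V$, so that $C^-=T^-+E$, and

$$\mathcal D:=\{(a,P_V(\dot q+M^*q))\mid(a,M)\in D,\ a\in G\}.$$

Since $G$ is a face, (22) means that $b+Wa\in C^-$ for all $(a,b)\in\mathcal D$. A loop has its velocities in $G$, and $\oint\langle W\xi',\xi\rangle=0$ for symmetric $W$. So (ii) implies (i).

Assume (i). Put $Y:=C\cap(-C)$ and $V_0:=\operatorname{span}G\subset V$. Either $Y=V$, or $C=\{y\in V\mid\langle\nu,y\rangle\le0\}$ for a unit vector $\nu\in V$.

*Step 1.* Constant loops show that $b\in C^-$, and hence $P_Yb=0$, whenever $(0,b)\in\mathcal D$. Let $(a,b)$ and $(a,b')$ belong to $\mathcal D$. For small $\theta>0$ there is a point $(-\theta a,b'')\in\mathcal D$. By convexity,

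$$P_Y(\theta b+b'')=0=P_Y(\theta b'+b'').$$

Thus $P_Yb$ is a function of $a$. Its graph is convex and contains the origin, so $P_Yb=-Ba$ for a linear map $B:V_0\to Y$.

*Step 2.* A parallelogram in $V_0\cap Y$ can be run in both directions with velocities in $G$. Inequality (L) then gives $\langle Ba,a'\rangle=\langle Ba',a\rangle$ for $a,a'\in V_0\cap Y$. Using a basis of $V$ adapted to $V_0\cap Y$, $V_0$ and $Y$, we find a symmetric $W$ with range in $V$ such that $P_YWa=Ba$ on $V_0$.

If $Y=V$, then $b+Wa=0$ on $\mathcal D$ and the proof is complete. Otherwise $b+Wa=\kappa(a,b)\nu$, with $\kappa$ linear, and (L) reads

$$\oint\kappa\,\langle\nu,\xi\rangle\le0.$$

*Step 3.* Let $\Pi$ be the orthogonal projection onto $V_0$ if $V_0\subset Y$, and onto $\mathbb R\nu$ otherwise. We claim that $\kappa(a,b)\ge0$ if $(a,b)\in\mathcal D$ and $\Pi a=0$.

In the first case $a=0$, and Step 1 applies. In the second, choose $y\in V_0$ with $\langle\nu,y\rangle=-1$ and consider the parallelogram with vertices $0$, $y$, $y+\tau a$, $\tau a$. Run its second side with $(a,b)$. This side contributes $-\tau\kappa(a,b)$ to $\int\kappa\langle\nu,\xi\rangle\,ds$. The fourth side contributes $0$, and the other two contribute a quantity independent of $\tau$. The claim follows as $\tau\to\infty$.

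The convex function $z\mapsto\min\{\kappa(a,b)\mid(a,b)\in\mathcal D,\ \Pi a=z\}$ is thus nonnegative at $0$, a relative interior point of its domain. It has there a subgradient $-w$ in the range of $\Pi$. Hence $\kappa(a,b)+\langle w,a\rangle\ge0$ on $\mathcal D$.

Add to $W$ the symmetric matrix $\nu w^*+w\nu^*$ in the first case, and the symmetric matrix $\nu w^*$ in the second. The new matrix satisfies $b+Wa=(\kappa(a,b)+\langle w,a\rangle)\nu\in C^-$. □

Consider next a control-affine system $f=f_0+\sum_iu_if_i$, with $f_i$ of class $C^1$ in $x$ and $U(t)$ convex. Put $f_v:=\sum_iv_if_i$ and $[f_w,f_v]:=(f_v)_xf_w-(f_w)_xf_v$. These vectors are evaluated at $(t,\bar x(t))$. Let $\Omega(t)$ be the smallest face of $U(t)-\bar u(t)$ containing $0$. It is the whole set when $\bar u(t)\in\operatorname{int}U(t)$.

**Corollary 5.2.** *Let $\bar x$ be stationary for such a system, and take the multiplier of Theorem* 4.2 *for $A=f_x(\cdot,\bar x,\bar u)$. Then for a.e. $t$, all $v\in\Omega(t)$ with $\pm f_v\in T(t)$, and all $w\in\operatorname{span}\Omega(t)$ with $f_w\in T(t)$,*

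$$\langle q(t),[f_w,f_v]\rangle\le\sum_j\dot\mu_j(t)\,|\langle\nu_j(t),f_w\rangle|. \tag{23}$$

P r o o f. Take $\theta>0$ small. Apply successively the controls $\bar u+\theta w$, $\bar u+v$, $\bar u-\theta w$, $\bar u-\theta v$ during the times $1/\theta$, $\tau$, $1/\theta$, $\tau/\theta$. This gives a loop in $T(t)\cap V(t)$ with vertices $0$, $f_w$, $f_w+\tau f_v$, $\tau f_v$. Its four sides contribute to $\int(M-A)\xi\,ds$ the vectors

$$\tfrac12(f_w)_xf_w,\qquad\tau(f_v)_x\big(f_w+\tfrac\tau2f_v\big),\qquad-(f_w)_x\big(\tfrac12f_w+\tau f_v\big),\qquad-\tfrac{\tau^2}2(f_v)_xf_v,$$

whose sum is $\tau[f_w,f_v]$. By (7), inequality (L) becomes

$$\tau\langle q,[f_w,f_v]\rangle+(\tau+1/\theta)\sum_j\dot\mu_j\langle\nu_j,f_w\rangle\le0.$$

Divide by $\tau$ and let $\tau\to\infty$. □

If $f_w$ is also tangent to the active constraints, (23) applied to $\pm w$ gives the Goh equality. For inward $f_w$ it is a lower bound for the multiplier densities, which the maximum principle only requires to be nonnegative. The next example shows that the bound is sharp.

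**Example 5.3.** For $\alpha\in\mathbb R$, minimize $x_3(1)$ subject to

$$\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_1(1+\alpha u_2)+x_2^2,\qquad u\in[-1,1]^2,\quad x_1\ge0,\quad x_3(0)=0.$$

Let $(\bar x,\bar u)=(0,0)$. There is only one linearization. Relations (5) and (6) force $q\equiv(0,0,-\lambda_0)$ and $d\mu=\lambda_0\,dt$, with $\lambda_0>0$. Hence $\langle q,[f_1,f_2]\rangle=-\alpha\lambda_0$, and (23) with $w=(1,0)$, $v=(0,\pm1)$ reads $|\alpha|\le1$.

Conversely, if $|\alpha|\le1$, both terms of $\dot x_3$ are nonnegative and $\bar x$ is the unique global minimizer. So $\bar x$ is optimal exactly when (23) holds. For $0<|\alpha|\le1$ the Goh condition fails at a minimizer whose control is interior.

For $|\alpha|>1$, $\bar x$ becomes optimal when $U$ is replaced by $U/|\alpha|$. This replacement changes neither the multipliers nor the graph of $x\rightsquigarrow f(x,U)$ near the origin. The conditions of [9, Theorems 5.7 and 5.10] depend only on these objects, so they hold for every $\alpha$.

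**Example 5.4.** Theorem 5.1 does not extend to corners. Minimize $x_3(1)$ subject to

$$\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_1+x_2+\alpha(x_1u_2-x_2u_1),\qquad|u_1|+|u_2|\le1,$$

with $x_3(0)=0$, and with $x_i\ge0$, $x_i(0)=x_i(1)$ for $i=1,2$. At $\bar x=0$ we find again $q\equiv(0,0,-\lambda_0)$ with $\lambda_0>0$. Inequality (L) for the boundary of the unit square, run at unit speed in either direction, gives $|\alpha|\le2$.

This condition is also sufficient for optimality. The functions $R_1:=|x_1-x_2|-2x_2$ and $R_2:=2x_1-|x_1-x_2|$ satisfy $|R_i|\le x_1+x_2$ on the quadrant. So for $|\alpha|\le2$,

$$\frac d{dt}\Big(x_3+\frac\alpha4(x_1-x_2)|x_1-x_2|\Big)=x_1+x_2+\frac\alpha2(R_1u_1+R_2u_2)\ge0,$$

and therefore $x_3(1)\ge0$.

On the other hand, (22) at the four vertices of $U$ requires $|W_{12}\pm\alpha\lambda_0|\le\lambda_0$, hence $|\alpha|\le1$. Thus for $1<|\alpha|\le2$ a global minimizer violates (22).

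**6. Characterization of stationary trajectories.** We show finally that, in the normal case, stationarity implies nothing beyond the conditions of Section 4. We shall refer to the following rank condition.

(R) For a.e. $t$, those active gradients $\nu_j(t)$ that do not belong to $E(t)$ are linearly independent modulo $E(t)$.

It holds whenever at most one constraint is active at almost every time.

**Theorem 6.1.** *Assume* (H) *and that every multiplier at $\bar x$, for every $A\in\mathcal A$, is normal. Then the following are equivalent:*

(a) *$\bar x$ is stationary;*

(b) *for every field of polygons $(\ell_t)$ with $\ell_t$ lying in $T(t)$ a.e., there is a multiplier satisfying* (L) *with $\ell=\ell_t$ for a.e. $t$.*

*If moreover* (R) *holds, they are equivalent to*

(c) *for every $A\in\mathcal A$ there is a multiplier for $A$ satisfying, for a.e. $t$, inequality* (L) *for all loops at time $t$ lying in $T(t)\cap V(t)$.*

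P r o o f. By Theorems 4.1 and 4.2, (a) implies (b) and (c). Suppose that (a) fails. Then there are $c>0$ and feasible $x_N$, with controls $u_N$, such that

$$0<\varepsilon_N:=\|x_N-\bar x\|_\infty\to0,\qquad\varphi_0(e(x_N))\le\varphi_0(e(\bar x))-c\,\varepsilon_N .$$

*Step 1: limit measures.* Put $y_N:=(x_N-\bar x)/\varepsilon_N$, and let $(a_N,M_N)$ be the selection of $D$ given by $u_N$. By (17),

$$\dot y_N=a_N/\varepsilon_N+M_Ny_N+o(1)\quad\text{in }L^1. \tag{24}$$

Feasibility gives $\langle\nu_j,y_N\rangle\le o(1)$ uniformly on $Z_j$.

Along a subsequence, the bounded sequence $(y_N,a_N,M_N)$ generates a Young measure $(\sigma_t)$, see [18, Chapter IV]. This is a measurable family of probability measures such that $\int_0^1\Phi(t,y_N,a_N,M_N)\,dt\to\int_0^1\!\int\Phi\,d\sigma_t\,dt$ for every integrably bounded Carathéodory function $\Phi$. For a.e. $t$, $\sigma_t$ is carried by $(T(t)\cap\overline B)\times D(t)$.

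Let $\phi\in C^1$. By (24), $\langle\nabla\phi(y_N),a_N\rangle$ differs by $o(1)$ in $L^1$ from $\varepsilon_N\frac d{dt}\phi(y_N)$, which tends to zero in the sense of distributions. Using a countable dense set of functions $\phi$, we see that $\sigma_t$ satisfies (10) for a.e. $t$.

Let $r_i$ be one of the adjoint states of Lemma 2.2. It has bounded variation and $\langle r_i,a_N\rangle\le0$. By (24), $\langle r_i,y_N\rangle$ is the sum of a nonincreasing function and a function whose variation is bounded uniformly in $N$. Being uniformly bounded, it has uniformly bounded variation. By Helly's theorem and a diagonal argument, we may assume that $\langle r_i,y_N\rangle$ converges pointwise for each $i$.

Consequently $P_{E(t)}y$ is $\sigma_t$-a.e. equal to one vector $y^*(t)$, which is measurable in $t$. So $\sigma_t$ is carried by $P(t)\times D(t)$, where

$$P(t):=T(t)\cap(y^*(t)+V(t))\cap\overline B.$$

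*Step 2: an inequality for all multipliers.* Take any multiplier, and let $A$ be its linearization. The endpoint constraints give $L'y_N\le-\lambda_0c+o(1)$. By (6) and (8),

$$-L'y_N=\int_0^1\langle q,\dot y_N-Ay_N\rangle\,dt+\sum_j\int\langle\nu_j,y_N\rangle\,d\mu_j.$$

Insert (24). The term $\langle q,a_N\rangle/\varepsilon_N$ is nonpositive, and the singular parts of the $\mu_j$ contribute at most $o(1)$. Using (7) and passing to the limit, we obtain

$$\lambda_0c\le\int_0^1\Theta_q(t)\,dt,\qquad\Theta_q(t):=\int\langle\dot q(t)+M^*q(t),y\rangle\,d\sigma_t. \tag{25}$$

Since $y\in T(t)\cap\overline B$ $\sigma_t$-a.e., (7) and Lemma 2.1 also give $\Theta_q\le c_1$ and $|q|\le c_1$ a.e., with $c_1$ independent of the multiplier.

*Step 3:* (b) *fails.* Assume (b) and put

$$\Lambda_t(y,M):=S(t)^*(y-y^*(t))+My,\qquad\zeta(t):=\int\Lambda_t\,d\sigma_t.$$

By (9), for every adjoint state, a.e. $t$ and all $y\in P(t)$,

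$$\langle\dot q+M^*q,y\rangle=\langle\dot q,y^*\rangle+\langle q,\Lambda_t(y,M)\rangle. \tag{26}$$

Fix $\delta>0$. Let $Q_k$ be the set of times $t$ at which $|S(t)|\le k$ and $\zeta(t)$ lies within $\delta$ of a convex combination of $n+1$ means $\oint_\ell\Lambda_t$ over $k!$-gons in $P(t)$. These sets are measurable and increase with $k$. By Lemma 2.4 and Carathéodory's theorem their union has full measure. Fix $Q=Q_k$ with complement of measure less than $\delta$.

By measurable selection there are, on $Q$, fields of polygons $\ell^0,\dots,\ell^n$ in $P(t)$ and measurable convex weights $\omega_i$ such that

$$\Big|\zeta-\sum_i\omega_i\zeta^i\Big|\le\delta,\qquad\zeta^i(t):=\oint_{\ell^i_t}\Lambda_t.$$

The functions $\zeta$ and $\zeta^i$ are bounded on $Q$.

Choose measurable partitions $Q=\bigcup_iQ_i^p$ with $\mathbf 1_{Q^p_i}\rightharpoonup\omega_i$ on $Q$ as $p\to\infty$. Apply (b) to the field equal to $\ell^i_t$ on $Q_i^p$ and to a loop with $\xi\equiv0$ outside $Q$. By (26), the resulting adjoint state $q^p$ satisfies $\langle\dot q^p,y^*\rangle+\langle q^p,\zeta^i\rangle\le0$ a.e. on $Q_i^p$. Therefore

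$$\Theta_{q^p}=\langle\dot q^p,y^*\rangle+\langle q^p,\zeta\rangle\le\langle q^p,\zeta-\zeta^i\rangle\quad\text{a.e. on }Q_i^p,$$

and (25) gives

$$\lambda_0^p\,c\le c_1\delta+\int_Q\Big\langle q^p,\zeta-\sum_i\mathbf 1_{Q_i^p}\zeta^i\Big\rangle dt.$$

By Lemma 2.1 and the compactness of $\mathcal A$, a subsequence of $q^p$ converges in $L^1$. Along it the right-hand side has a limit not exceeding $2c_1\delta$.

The same compactness and the normality assumption show that $\lambda_0\ge\lambda_*$ for all multipliers, with some $\lambda_*>0$. Hence $\lambda_*c\le2c_1\delta$, which is false for small $\delta$.

*Step 4: under* (R), (c) *fails.* By (10), $\int a\,d\sigma_t=0$, so $A(t):=\int M\,d\sigma_t$ is a linearization. Assume (c) and take the corresponding multiplier for $A$. Fix $t$ outside a null set.

By (R), there is $y^\circ\in y^*(t)+V(t)$ orthogonal to all active gradients that do not belong to $E(t)$. For the other active gradients, $\langle\nu_j(t),\cdot\rangle$ is constant on $y^*(t)+V(t)$, and this constant is nonpositive since $P(t)\ne\emptyset$. Thus

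$$y^\circ\in T(t),\qquad P(t)-y^\circ\subset T(t)\cap V(t).$$

Write

$$\Theta_q(t)=\langle\dot q+A^*q,y^\circ\rangle+\int\langle\dot q+M^*q,y-y^\circ\rangle\,d\sigma_t.$$

The first term is nonpositive by (7). The second is nonpositive by Lemma 2.4 and (c), because the translate by $-y^\circ$ of a loop in $P(t)$ is a loop in $T(t)\cap V(t)$. Hence (25) gives $\lambda_0c\le0$, contradicting normality. □

**Remark 6.2.** For a single state constraint and under the normality assumption, Theorems 5.1 and 6.1 show that $\bar x$ is stationary if and only if every linearization has a multiplier satisfying the matrix inclusion (22) a.e. Note also that Step 4 uses normality only for the multipliers provided by (c).

**Example 6.3.** Condition (R) cannot be dropped. Minimize $x_3(1)$ subject to

$$\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_4+2x_1u_2,\quad\dot x_4=0,\qquad u\in[-1,1]^2,$$

with $\pm x_1-x_4\le0$ and $x_3(0)=0$. The multipliers at $\bar x=0$ are given by arbitrary measures $\mu_1=\mu_2$ of mass $\lambda_0/2$ and

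$$q(t)=\big(0,\ 0,\ -\lambda_0,\ \lambda_0t-2\mu_1([0,t])\big).$$

They are all normal. The space $E(t)$ is the $(x_3,x_4)$-plane, so $T(t)\cap V(t)$ is the $x_2$-axis and (c) holds.

Now take $x_4\equiv\varepsilon$ and let $(x_1,x_2)$ run clockwise at unit speed around the rectangle $[-\varepsilon,\varepsilon]\times[0,4\varepsilon]$. This trajectory is feasible, lies within $O(\varepsilon)$ of $\bar x$, and has cost $-\varepsilon/3+O(\varepsilon^2)$. So $\bar x$ is not stationary, and by Theorem 6.1 it is rejected by (b).

## REFERENCES

[1] A. A. Agrachev, Yu. L. Sachkov. Control Theory from the Geometric Viewpoint. Berlin, Springer, 2004.

[2] L. Ambrosio, N. Gigli, G. Savaré. Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd ed. Basel, Birkhäuser, 2008.

[3] M. S. Aronna, J. F. Bonnans, B. S. Goh. Second order analysis of control-affine problems with scalar state constraint. *Math. Program.* **160** (2016), 115–147.

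[4] J.-P. Aubin, H. Frankowska. Set-Valued Analysis. Boston, Birkhäuser, 1990.

[5] I. Bárány, V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.* **41** (1981), 1–9.

[6] J. F. Bonnans, X. Dupuis, L. Pfeiffer. Second-order necessary conditions in Pontryagin form for optimal control problems. *SIAM J. Control Optim.* **52** (2014), 3887–3916.

[7] A. V. Dmitruk. Quadratic order conditions of a local minimum for singular extremals in a general optimal control problem. In: Differential Geometry and Control, Proc. Sympos. Pure Math. **64**. Providence, Amer. Math. Soc., 1999, 163–198.

[8] H. Frankowska, D. Hoehener. Pointwise second-order necessary optimality conditions and second-order sensitivity relations in optimal control. *J. Differential Equations* **262** (2017), 5735–5772.

[9] H. Frankowska, D. Hoehener, D. Tonon. A second-order maximum principle in optimal control under state constraints. *Serdica Math. J.* **39** (2013), 233–270.

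[10] H. Frankowska, N. P. Osmolovskii. Strong local minimizers in optimal control problems with state constraints: second-order necessary conditions. *SIAM J. Control Optim.* **56** (2018), 2353–2376.

[11] H. Frankowska, D. Tonon. Pointwise second-order necessary optimality conditions for the Mayer problem with control constraints. *SIAM J. Control Optim.* **51** (2013), 3814–3843.

[12] V. Gaitsgory. On a representation of the limit occupational measures set of a control system with applications to singularly perturbed control systems. *SIAM J. Control Optim.* **43** (2004), 325–340.

[13] R. V. Gamkrelidze. Principles of Optimal Control Theory. New York, Plenum Press, 1978.

[14] B. S. Goh. Necessary conditions for singular extremals involving multiple control variables. *SIAM J. Control* **4** (1966), 716–731.

[15] A. D. Ioffe. Towards the theory of strong minimum. A view from variational analysis. arXiv:1904.10647, 2019.

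[16] B. Kaśkosz, S. Łojasiewicz Jr. A maximum principle for generalized control systems. *Nonlinear Anal.* **9** (1985), 109–130.

[17] J. Kurzweil, J. Jarník. Limit processes in ordinary differential equations. *Z. Angew. Math. Phys.* **38** (1987), 241–256.

[18] J. Warga. Optimal Control of Differential and Functional Equations. New York, Academic Press, 1972.
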